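# On the strong and weak pay-off functions of nondegenerate controlled diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal stopping of controlled diffusion processes is studied when the running reward is only Borel measurable. The coefficients are bounded and Lipschitz in the state, and the diffusion coefficient is uniformly nondegenerate and uniformly continuous in time. The pay-off function in the Wiener filtration is identified: it is the weak pay-off function of a problem in which one set of actions, depending on time and state, is forbidden. If any two of the available diffusion coefficients either coincide or differ almost everywhere, then the pay-off function is independent of the filtration for all bounded Borel rewards if and only if there are countably many such coefficients. A gap occurs already for $dx_t=\alpha_t\,dW_t$, $\alpha_t\in[1,2]$, with a time-independent upper semicontinuous reward.

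## 1. Introduction

Under continuity assumptions on the data, the pay-off function of a controlled diffusion process does not depend on the filtered probability space on which the problem is posed (see [12], [5] and [6]). This is why one may speak of *the* pay-off function and compute it from the Bellman equation. Gyöngy and Šiška [9] showed that the method of randomized stopping needs no continuity of the running reward. They work with Borel rewards and an arbitrary filtration, and their reduction is used for numerical approximations in [10]. This leads to two questions. Is the pay-off function still independent of the filtration in that generality? If not, what is it when the filtration is generated by the Wiener process?

The closest earlier results concern the existence of optimal strategies. Barlow [2] found continuous nondegenerate coefficients $\Sigma$ for which $dx_t=\Sigma(x_t)\,dW_t$ has no strong solution. Wang and Zhang [17, Example 5.5] used them to construct a control problem with no optimal strong strategy, and Cox and Robinson [4] studied related equations arising in a planar control problem. The absence of a strong solution does not by itself change the pay-off function, because a running reward is hardly affected if the optimal feedback is ignored on a small set of times. Tanaka's equation, for instance, has no strong solution, but we shall see that no bounded Borel running reward produces a gap for $dx_t=\pm dW_t$.

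We answer both questions for bounded, uniformly nondegenerate systems satisfying Assumption 2.1. Theorem 2.4 shows that the whole difference between the strong and weak problems is due to one set of triples $(t,x,\alpha)$ in which strong strategies cannot spend positive time. Its proof uses randomized stopping twice: to remove the stopping time, and to choose the moments at which short strategies are pasted together. Theorem 2.5 shows that such sets exist wherever uncountably many diffusion matrices are available. These results give the countability criterion of Theorem 2.3, under a separation condition which holds, for example, for constant or analytic diffusion coefficients.

The comparison of a process with its copy under a slightly perturbed noise goes back to Tsirelson [15]. The separation of nearby trajectories by a rough coefficient is the mechanism of [2] and [14]. Here it is made to work on an arbitrary set of times of positive measure, whatever the controller does at other times.

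## 2. Main results

Fix $T>0$ and put $Q=(0,T)\times\mathbb R^d$. Let $A$ be a Polish space. We are given a $d\times d'$ matrix $\sigma^\alpha(t,x)$, a vector $b^\alpha(t,x)$ and real numbers $c^\alpha(t,x)\ge0$, $f^\alpha(t,x)$ and $g(t,x)$, for $\alpha\in A$ and $(t,x)\in\bar Q$.

**Assumption 2.1.** *The functions $\sigma,b,c,f$ are bounded and Borel in $(\alpha,t,x)$, and $g$ is bounded and continuous. There are a constant $K$ and a modulus of continuity $\varpi$ such that, for all values of the arguments,*
$$|\sigma^\alpha(t,x)-\sigma^\alpha(t,y)|+|b^\alpha(t,x)-b^\alpha(t,y)|\le K|x-y|,$$
$$|\sigma^\alpha(t,x)-\sigma^\alpha(s,x)|\le\varpi(|t-s|),\qquad \sigma^\alpha(\sigma^\alpha)^*\ge K^{-1}I .$$

A *basis* is a filtered probability space carrying a $d'$-dimensional Wiener martingale $W$. A *strategy* is a progressively measurable $A$-valued process on a basis. Given a starting point $(s,x)$, it determines the state
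$$x_t=x+\int_s^t\sigma^{\alpha_u}(u,x_u)\,dW_u+\int_s^tb^{\alpha_u}(u,x_u)\,du .$$
For a stopping time $\tau$ with values in $[s,T]$, set
$$v^{\alpha,\tau}(s,x)=\mathbb E\Big[\int_s^\tau f^{\alpha_t}(t,x_t)e^{-\varphi_t}dt+g(\tau,x_\tau)e^{-\varphi_\tau}\Big],\qquad \varphi_t=\int_s^tc^{\alpha_u}(u,x_u)\,du .$$

Strategies on the Wiener space with its completed natural filtration are called *strong*. Let $\underline w$ be the supremum of $v^{\alpha,\tau}$ on this basis, and let $\overline w$ be the supremum over all bases. The pay-off function on any particular basis lies between $\underline w$ and $\overline w$.

**Definition 2.2.** A strategy started at $(s,x)$ *avoids* a Borel set $N\subset Q\times A$ if
$$\mathbb E\int_s^T\mathbf 1_N(t,x_t,\alpha_t)\,dt=0 .$$
The set $N$ is *negligible* if every strong strategy avoids it, from every starting point.

Negligibility depends only on $\sigma$ and $b$. We call the diffusion coefficients *separated* if any two of the functions $\sigma^\alpha$ either coincide or differ at almost every point of $Q$. This holds if they are constant, or real analytic on $Q$, or of the form $\sigma_0(t,x)\gamma^\alpha$ with $\sigma_0$ invertible.

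**Theorem 2.3.** *Let Assumption 2.1 hold.*

(i) *If the set of functions $\{\sigma^\alpha:\alpha\in A\}$ is at most countable, then $\underline w=\overline w$.*

(ii) *If this set is uncountable and the diffusion coefficients are separated, then there is a Borel reward $f$ with values in $\{0,1\}$ such that, with $c=g=0$,*
$$\underline w(s,x)=0,\qquad \overline w(s,x)=T-s\qquad\text{for all }(s,x).$$

In (i), the set $A$ may be uncountable, and $b,c,f$ need not be continuous in $\alpha$. We deduce Theorem 2.3 from the next two theorems, which do not require separation. Write
$$L^\alpha u=\tfrac12\operatorname{tr}\big(\sigma^\alpha(\sigma^\alpha)^*D^2u\big)+b^\alpha\cdot Du-c^\alpha u,\qquad Q_R=(0,T)\times\{|x|<R\}.$$

**Theorem 2.4.** *Let Assumption 2.1 hold. There is a negligible set $N$ such that, for all $(s,x)$,*
$$\underline w(s,x)=\sup\{v^{\alpha,\tau}(s,x):\ \alpha\text{ avoids }N\},\tag{2.1}$$
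*where the supremum is over all bases.*

*Moreover, put $A(t,x)=\{\alpha:(t,x,\alpha)\notin N\}$, and let $g$ be smooth. Then $\underline w=\lim_{n\to\infty}\lim_{R\to\infty}u_{n,R}$, where $u=u_{n,R}\in W^{1,2}_{2d+2}(Q_R)$ solves*
$$\partial_tu+\sup_{\alpha\in A(t,x)}\big(L^\alpha u+f^\alpha\big)+n(g-u)^+=0\quad\text{a.e. in }Q_R,\tag{2.2}$$
*with $u=g$ for $t=T$ and for $|x|=R$.*

**Theorem 2.5.** *Let Assumption 2.1 hold, and let $U$ be the set of $(t,x)\in Q$ at which $\{\sigma^\alpha(t,x):\alpha\in A\}$ is uncountable. Then $U$ is Lebesgue measurable, and there is a negligible set whose projection on $Q$ contains almost all of $U$.*

Theorem 2.4 is proved in Section 3 and Theorem 2.5 in Section 4. We use the following known results.

**(F1)** For every strategy and every Borel $F$,
$$\mathbb E\int_s^T|F(t,x_t)|\,dt\le C\|F\|_{L_{d+1}(Q)},$$
with $C$ independent of the basis, strategy and starting point. Itô's formula holds for functions in $W^{1,2}_p(Q_R)$, $p>d+1$, up to the exit time from $Q_R$. See [12, Sections 2.3 and 2.10].

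**(F2)** For every Borel $a:Q\to A$ and every starting point, some basis carries a strategy with $\alpha_t=a(t,x_t)$. See [12, Section 2.6].

**(F3)** If, in addition, all actions in the range of $a$ have the same diffusion coefficient, then this strategy can be taken to be strong ([16]; see also [8]). In this case $x_t$ has an a.e. positive density for each $t>s$, by [1] and Girsanov's theorem.

**(F4)** If $Y$ is Polish and $B\subset Q\times Y$ is Borel, then the projection of $B$ on $Q$ is Lebesgue measurable. There is a Borel map $y:Q\to Y$ with $(t,x,y(t,x))\in B$ for almost every point of that projection. This follows from the Jankov–von Neumann theorem [11].

**Corollary 2.6.** *Fix $\sigma$ and $b$ as in Assumption 2.1. Then $\underline w=\overline w$ for all $c,f,g$ satisfying that assumption if and only if every negligible set has a Lebesgue null projection on $Q$.*

**Proof.** By (F1), every strategy avoids a set with null projection. Thus sufficiency follows from (2.1).

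Conversely, let $N$ be negligible, with projection $P$ of positive measure. Take $f=\mathbf 1_N$ and $c=g=0$, so that $\underline w=0$. By (F4), there are a Borel set $P'\subset P$ of full measure in $P$ and a Borel map $a$ with $(t,x,a(t,x))\in N$ on $P'$. Let $a$ equal a fixed action $\alpha^0$ outside $P'$.

Consider the strategy given by (F2), started at $(0,x)$. If its state spent zero time in $P'$, it would solve the equation with constant action $\alpha^0$. That would contradict the positivity in (F3). Hence $\overline w(0,x)>0$. $\square$

If $P$ has full measure in $Q$, the same construction and (F1) give $\overline w(s,x)=T-s$.

**Proof of Theorem 2.3.** (i) Partition $A$ into countably many Borel sets $A_j$, on each of which the diffusion coefficient is one fixed function. Suppose a negligible set $N$ has a projection of positive measure. Then so does $N\cap(Q\times A_j)$ for some $j$. By (F4), there is a Borel $a:Q\to A_j$ such that $(t,x,a(t,x))\in N$ on a set of positive measure. The strong strategy given by (F3), started at time zero, does not avoid $N$. This is a contradiction, so Corollary 2.6 applies.

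(ii) The map $\alpha\mapsto\sigma^\alpha$ is Borel from $A$ to the space of continuous functions on $\bar Q$. Its range is uncountable and analytic, so it carries a nonatomic probability measure. This measure lifts to a probability measure $\nu$ on $A$, by the Jankov–von Neumann theorem. Thus $\sigma^\alpha\not\equiv\sigma^\beta$ for $\nu\otimes\nu$-almost all $(\alpha,\beta)$. Separation and Fubini's theorem give, for almost every $(t,x)$,
$$(\nu\otimes\nu)\{(\alpha,\beta):\sigma^\alpha(t,x)=\sigma^\beta(t,x)\}=0 .\tag{2.3}$$
Hence $U$ has full measure. Apply Theorem 2.5 and the observation preceding this proof. $\square$

In the scalar model of controlled volatility there is an explicit example, with a sharp exponent.

**Theorem 2.7.** *Let $d=d'=1$, $A=[1,2]$, $\sigma^\alpha=\alpha$ and $b=c=g=0$. Let $\Sigma:\mathbb R\to[1,2]$ satisfy, for some $\beta\in(0,1)$ and $C_0\ge1$,*
$$C_0^{-1}|I|^\beta\le\operatorname*{osc}_I\Sigma\le C_0|I|^\beta\tag{2.4}$$
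*on all intervals $I$ of length at most one. Put $f^\alpha(x)=\mathbf 1_{\{\alpha=\Sigma(x)\}}$. Then $\overline w(s,x)=T-s$, whereas*
$$\underline w(s,x)=\begin{cases}0,&\beta<1/2,\\ T-s,&\beta\ge1/2.\end{cases}$$

The proof is at the end of Section 4. Condition (2.4) holds for an affine image of the Weierstrass function $\sum_{k\ge1}\lambda^{-k\beta}\sin(\lambda^kx)$ with $\lambda$ large; see [7, Chapter 11].

The Bellman equation of this example has the classical solution $T-t$, and its supremum is attained at a continuous feedback. Nevertheless, for $\beta<1/2$ no strong strategy earns anything.

**Remark 2.8.** In [9], the bounds on the data hold only on each member of an increasing sequence of sets $A_n$ with union $A$, and each strategy takes values in some $A_n$. Theorem 2.3 remains true if the $A_n$ are Borel and Assumption 2.1 holds on each of them. Part (i) follows by taking the supremum over $n$. In (ii), some $A_n$ gives uncountably many coefficients. The set constructed for this $A_n$ is avoided by all strong strategies, because Lemma 4.2 applies to arbitrary bounded nondegenerate Itô processes.

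## 3. Randomized pasting of strategies

The *occupation measure* of a strategy started at $(s,x)$ is
$$m(B)=\mathbb E\int_s^T\mathbf 1_B(t,x_t,\alpha_t)\,dt,\qquad B\subset Q\times A .$$
By (F1), its marginal on $Q$ is absolutely continuous. The next lemma says that a set which strong strategies can use at almost every point can be used almost all the time.

**Lemma 3.1.** *Let $m^1,m^2,\dots$ be occupation measures of strong strategies, with arbitrary starting points, and let $m^*=\sum_i2^{-i}m^i$. Let $E\subset Q\times A$ be a Borel set such that $\Gamma\mapsto m^*(E\cap(\Gamma\times A))$ is equivalent to Lebesgue measure on $Q$. Then, for every $(s,x)$,*
$$\inf_{\alpha\ \mathrm{strong}}\mathbb E\int_s^T\mathbf 1_{E^c}(t,x_t,\alpha_t)\,dt=0 .$$

**Proof.** *Step 1: short strategies.* Let $(\Omega^*,\mathbb P^*)$ be the product of $\mathbb N$, with weights $2^{-i}$, and the Wiener space. On the $i$-th copy, let $(x^*,\alpha^*)$ be the $i$-th state and strategy, defined from its starting time $s_i$ onwards. We use Borel nonanticipating versions. Set
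$$e_t=\mathbf 1\{t>s_i,\ (t,x^*_t,\alpha^*_t)\in E\}.$$

For $\omega\in\Omega^*$ and $t>s_i$, define a strategy $\alpha^{t,\omega}$ on $[t,T]$ by applying $\alpha^*$ to the path which agrees with $\omega$ up to time $t$ and has fresh Wiener increments afterwards. Start it at $(t,x_t^*(\omega))$. Let $h\psi_h(t,\omega)$ be the expected time it spends outside $E$ during $[t,(t+h)\wedge T]$.

For each $t$ and almost every $\omega$, this strategy and its state have the conditional law of $(\alpha^*,x^*)$ given the past up to $t$; see [3]. Therefore
$$\mathbb E^*\int_0^Te_t\psi_h(t,\cdot)\,dt=\mathbb E^*\int_0^Te_t\,\frac1h\int_t^{(t+h)\wedge T}(1-e_u)\,du\,dt\longrightarrow0\tag{3.1}$$
as $h\downarrow0$, by Lebesgue's differentiation theorem.

Disintegrate the measure $e_t\,dt\,d\mathbb P^*$ with respect to $(t,x_t^*)$, and denote the resulting kernel by $\pi(t,y,d\omega)$. The marginal on $Q$ is equivalent to Lebesgue measure by hypothesis. Outside a Borel null set of $(t,y)$, the kernel is concentrated on $\{t>s_i,\ x_t^*=y\}$. Put
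$$\Psi_h(t,y)=\int\psi_h(t,\omega)\,\pi(t,y,d\omega),$$
and put $\Psi_h=1$ on the exceptional set. Then $0\le\Psi_h\le1$, and (3.1) shows that $\Psi_h\to0$ locally in Lebesgue measure. By (F1) and the boundedness of $\sigma$ and $b$,
$$\mathbb E\int_s^T\Psi_h(t,x_t)\,dt\longrightarrow0\tag{3.2}$$
uniformly over all bases and strategies started at $(s,x)$.

*Step 2: pasting.* Estimate (3.2) says nothing about the state at fixed times, so we start the short strategies at randomized times. Fix $\eta>0$ and an action $\alpha^0$. Starting at time $s$, alternate idle and active periods.

During an idle period use $\alpha^0$. The lengths of the idle periods are independent exponential variables with mean $\eta h$, independent of $W$. When the $k$-th idle period ends, at time $\tau_k$, draw $\omega$ from $\pi(\tau_k,x_{\tau_k},\cdot)$ using a new independent uniform variable. Then follow $\alpha^{\tau_k,\omega}$ for time $h$. At exceptional points use $\alpha^0$ instead.

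At most $T/h+1$ idle periods begin before $T$. Their expected total length is at most $\eta(T+h)$.

Each idle period is stopped with constant intensity $(\eta h)^{-1}$. Consequently, the expected time spent outside $E$ in active periods is at most
$$h\,\mathbb E\sum_{\tau_k<T}\Psi_h(\tau_k,x_{\tau_k})=\frac1\eta\,\mathbb E\int_s^T\Psi_h(t,x_t)\mathbf 1_{\{t\text{ is idle}\}}\,dt .$$
By (3.2), this tends to zero with $h$. Choosing first $\eta$ and then $h$ makes the total expected time outside $E$ arbitrarily small.

The auxiliary exponential and uniform variables are independent of $W$. By Fubini's theorem, we can fix their values without increasing this expectation. The result is a strong strategy. $\square$

We also need the following special case of Krylov's existence theorem [13].

**(F5)** Let $H(t,x,y,z,M)$ be Borel. Suppose that, for each $(t,x)\in Q_R$, it is the supremum of a nonempty family of functions
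$$\operatorname{tr}(aM)+b\cdot z-cy+f,$$
where $a,b,c,f$ are uniformly bounded, $a$ is uniformly positive definite and $c\ge0$. Suppose that the corresponding supremum of $\operatorname{tr}(aM)$ is uniformly continuous in $(t,x)$, uniformly for $|M|\le1$. Then, for $p>d+1$ and smooth $g$, the equation $\partial_tu+H(t,x,u,Du,D^2u)=0$ has a solution in $W^{1,2}_p(Q_R)\cap C(\bar Q_R)$ which equals $g$ for $t=T$ and for $|x|=R$.

The relevant feature of [13] is that regularity in $(t,x)$ is required only of the principal part. Here $H$ differs from that part by at most $C(1+|y|+|z|)$.

**Proof of Theorem 2.4.** *Step 1: the set $N$.* Let $\Theta^\alpha(t,x)=(\sigma^\alpha,b^\alpha,c^\alpha,f^\alpha)(t,x)$, and let $(O_j)$ be a countable base of the Euclidean space in which $\Theta$ takes values. For an occupation measure $m$ of a strong strategy, put
$$m_j(\Gamma)=m\{(t,x,\alpha):(t,x)\in\Gamma,\ \Theta^\alpha(t,x)\in O_j\}.$$
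For fixed $j$, these measures are all absolutely continuous. Hence some countable subfamily has the same common null sets as the whole family.

Collect the corresponding measures $m$ over all $j$, and add the occupation measure of a constant strategy started at time zero. Call the resulting sequence $m^i$, and let $m^*=\sum_i2^{-i}m^i$. Let $D_j$ be the set on which a Borel version of the density of $m_j^*$ is positive. Then $m_j(Q\setminus D_j)=0$ for every strong strategy. Thus
$$N=\bigcup_j\{(t,x,\alpha):(t,x)\notin D_j,\ \Theta^\alpha(t,x)\in O_j\}$$
is negligible.

By (F3), the marginal of $m^*$ on $Q$ is equivalent to Lebesgue measure. Let $\nu_{t,x}(d\alpha)$ be its disintegration. For almost every $(t,x)$, membership in $D_j$ is equivalent to $\nu_{t,x}(\Theta\in O_j)>0$, for all $j$. At such a point, $\alpha\in A(t,x)$ if and only if $\Theta^\alpha(t,x)$ belongs to the support of the law of $\Theta$ under $\nu_{t,x}$. In particular, $\nu_{t,x}(A(t,x))=1$, and for every continuous function $\ell$,
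$$\sup_{\alpha\in A(t,x)}\ell(\Theta^\alpha(t,x))=\operatorname*{ess\,sup}_{\nu_{t,x}}\ell(\Theta^\alpha(t,x)).\tag{3.3}$$
The right-hand side is Borel in $(t,x)$.

*Step 2: the equation.* Choose countably many actions whose diffusion coefficients are dense in $\{\sigma^\alpha\}$ for locally uniform convergence. Constant strategies avoid $N$. By (F3), all the chosen actions therefore belong to $A(t,x)$ for almost every $(t,x)$.

It follows that the principal part of (2.2) equals $\frac12\sup_{\alpha\in A}\operatorname{tr}(\sigma^\alpha(\sigma^\alpha)^*D^2u)$ almost everywhere. This has the continuity required in (F5). On the exceptional null set, take the supremum over the chosen actions. Since $n(g-u)^+=\max_{0\le r\le n}r(g-u)$, (F5) provides $u=u_{n,R}$ when $g$ is smooth.

*Step 3: verification.* For a bounded progressively measurable intensity $r\ge0$, let $\phi_t=\varphi_t+\int_s^tr_u\,du$ and
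$$J^{\alpha,r}=\mathbb E\Big[\int_s^T(f^{\alpha_t}+r_tg)(t,x_t)e^{-\phi_t}dt+g(T,x_T)e^{-\phi_T}\Big].$$
Theorem 2.2 of [9], applied as in the proof of Theorem 3.2 there, gives for each fixed strategy
$$\sup_\tau v^{\alpha,\tau}(s,x)=\sup_n\sup_{0\le r\le n}J^{\alpha,r}.\tag{3.4}$$

For $R>|x|$, define $J_R^{\alpha,r}$ by replacing $T$ with $\tau_R=T\wedge\inf\{t\ge s:|x_t|=R\}$. For fixed $n$, we have $J_R^{\alpha,r}\to J^{\alpha,r}$ uniformly over all bases, strategies and $r\le n$. By (F1),
$$J_R^{\alpha,r}=u(s,x)+\mathbb E\int_s^{\tau_R}e^{-\phi_t}\big[\partial_tu+L^{\alpha_t}u+f^{\alpha_t}+r_t(g-u)\big](t,x_t)\,dt .\tag{3.5}$$
If $\alpha$ avoids $N$ and $r\le n$, the integrand is nonpositive. Hence $J_R^{\alpha,r}\le u(s,x)$.

For the opposite bound, use Borel versions of the derivatives of $u$ and put
$$G^\alpha=\partial_tu+L^\alpha u+f^\alpha+n(g-u)^+ .$$
Given $\delta>0$, let $E$ consist of the triples for which either $(t,x)\notin Q_R$ or $G^\alpha(t,x)>-\delta$. By (2.2) and (3.3), almost every section of $E$ has positive $\nu_{t,x}$-measure. Thus Lemma 3.1 applies.

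Take $r_t=n\mathbf 1_{\{g>u\}}(t,x_t)$ before $\tau_R$. The bracket in (3.5) is then $G^{\alpha_t}$, and all the $|G^\alpha|$ are bounded by one function in $L_{2d+2}(Q_R)$. The Cauchy–Schwarz inequality and (F1) give
$$J_R^{\alpha,r}\ge u(s,x)-\delta T-C\Big(\mathbb E\int_s^T\mathbf 1_{E^c}(t,x_t,\alpha_t)\,dt\Big)^{1/2},$$
with $C$ independent of $\alpha$. By Lemma 3.1, strong strategies make the last term arbitrarily small.

We have shown that $u_{n,R}(s,x)$ is the supremum of $J_R^{\alpha,r}$, $r\le n$, both over strong strategies and over all strategies avoiding $N$. Let $R\to\infty$, then $n\to\infty$, and use (3.4). This proves the theorem for smooth $g$. Since $N$ does not depend on $g$, (2.1) follows in general by uniform approximation. $\square$

## 4. Feedbacks which strong strategies cannot follow

Throughout this section,
$$\xi_t=x+\int_s^t\sigma_u\,dW_u+\int_s^tb_u\,du\tag{4.1}$$
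is an arbitrary $d$-dimensional Itô process on the Wiener space. Its coefficients are bounded and progressively measurable, and the Hilbert–Schmidt norm $|\sigma_t|$ is bounded away from zero.

Let $\widetilde W$ be an independent copy of $W$. For $\varepsilon\in(0,1)$, put
$$\theta=\sqrt{1-\varepsilon^2},\qquad W^\varepsilon=\theta W+\varepsilon\widetilde W .$$
A superscript $\varepsilon$ on a functional of $W$ means that it is evaluated at $W^\varepsilon$. Let $z=\xi-\xi^\varepsilon$, and let $\mu=dt\otimes\mathbb P$ on $[s,T]\times\Omega$.

Every bounded measurable process $Y$ on the Wiener space satisfies
$$Y^\varepsilon\to Y\quad\text{in }L_2(\mu)\quad\text{as }\varepsilon\to0.\tag{4.2}$$
Indeed, this is clear for bounded continuous functionals, these are dense, and $W^\varepsilon$ has the same law as $W$.

**Lemma 4.1.** *For each $\varepsilon$, we have $z\ne0$ $\mu$-almost everywhere. For every $\gamma\in(0,1/2)$, as $\varepsilon\to0$,*
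$$\mathbb E\sup_t|z_t|^2\to0,\qquad \int\frac{|\sigma-\sigma^\varepsilon|^2}{|z|^{2\gamma}}\,d\mu\to0 .$$

**Proof.** The diffusion matrix of $z$ with respect to $(W,\widetilde W)$ is $(\sigma-\theta\sigma^\varepsilon,-\varepsilon\sigma^\varepsilon)$. Its squared norm is
$$q=\theta|\sigma-\sigma^\varepsilon|^2+(1-\theta)\big(|\sigma|^2+|\sigma^\varepsilon|^2\big)>0 .$$
By (4.2), $\int q\,d\mu\to0$ and $b^\varepsilon\to b$ in $L_2(\mu)$. This proves the first limit.

Let $p=2-2\gamma\in(1,2)$. For $\eta>0$, the Hessian of $(|z|^2+\eta)^{p/2}$ is at least $p(p-1)(|z|^2+\eta)^{-\gamma}I$. Apply Itô's formula and let $\eta\downarrow0$. Monotone convergence gives
$$\frac{p(p-1)}2\int q|z|^{-2\gamma}d\mu\le\mathbb E|z_T|^p+C\int|z|^{p-1}d\mu ,$$
where $0^{-2\gamma}=\infty$. The right-hand side is finite and tends to zero with $\varepsilon$. Both remaining assertions follow. $\square$

Here is how the lemma will be used. Let $\Sigma$ be a Borel matrix-valued function on a Borel set $D\subset Q$. Define
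$$M=\{(t,\xi_t)\in D,\ \sigma_t=\Sigma(t,\xi_t)\},$$
$$B_\varepsilon=\big\{(t,\xi_t),(t,\xi_t^\varepsilon)\in D,\ \ |\Sigma(t,\xi_t)-\Sigma(t,\xi_t^\varepsilon)|<|z_t|^\gamma\big\}.$$
By (4.2), $\mu(M\setminus M^\varepsilon)\to0$. On $M\cap M^\varepsilon$, the difference of the values of $\Sigma$ equals $\sigma-\sigma^\varepsilon$. Lemma 4.1 and Chebyshev's inequality therefore give
$$\mu(M\setminus B_\varepsilon)\to0 .\tag{4.3}$$

Let $\mathcal C=\prod_{k\ge1}\{0,\dots,2^k-1\}$, with the product topology. This is a Cantor space.

**Lemma 4.2.** *Let $D\subset Q$ be compact. Let $S:D\times\mathcal C\to\mathbb R^{d\times d'}$ be continuous, and injective in its last argument. There is a Borel function $\Sigma$ on $D$, with $\Sigma(t,x)\in S(t,x,\mathcal C)$, such that $\mu(M)=0$ for every process (4.1).*

**Proof.** By compactness and injectivity, we can choose numbers $\rho_k$, strictly decreasing to zero, such that
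$$|S(t,x,\zeta)-S(t,y,\zeta')|\ge\rho_k^{1/4}\tag{4.4}$$
whenever $(t,x),(t,y)\in D$, $|x-y|\le\rho_k$ and $\zeta_k\ne\zeta'_k$.

Put $l_k=\sqrt d/\rho_{k+1}$. Choose $h_k>0$ so that $T/h_k$ is an integer and
$$2k\,h_k^{1/3}\,l_k\sqrt d\le2^{-k}.$$
Let $e_k:\mathbb R\to[0,l_k]^d$ be Borel and $h_k$-periodic, with uniform distribution on the cube when $t$ is uniform over a period. With $\{\cdot\}$ denoting the fractional part, define
$$n_k(t,x)=\big\lfloor2^k\{x\cdot e_k(t)\}\big\rfloor,\qquad \Sigma(t,x)=S\big(t,x,(n_k(t,x))_{k\ge1}\big).$$

We claim that any two paths $y,y'$ on $[s,T]$ with $1/3$-Hölder constants at most $k$ satisfy
$$\big|\{t:\ |y_t-y'_t|\ge\rho_{k+1},\ n_k(t,y_t)=n_k(t,y'_t)\}\big|\le8T2^{-k}.\tag{4.5}$$

Consider a period $[jh_k,(j+1)h_k]$ containing a time $t_0$ of this set, and put $v=y_{t_0}-y'_{t_0}$. Equality of the digits at time $t$ implies that $(y_t-y_t')\cdot e_k(t)$ is within $2^{-k}$ of an integer. For $t$ in this period, the choice of $h_k$ then gives
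$$\operatorname{dist}(v\cdot e_k(t),\mathbb Z)\le2^{1-k}.$$
Some coordinate of $v$ has absolute value at least $1/l_k$. Given the other coordinates of $e_k$, the variable $v\cdot e_k$ is thus uniform on an interval of length at least one. The last inequality therefore holds on at most a fraction $8\cdot2^{-k}$ of the period. Summing over the periods proves (4.5).

Take $\gamma=1/4$. Suppose that $\xi$ and $\xi^\varepsilon$ have $1/3$-Hölder constants at most $k_0$, and that $\sup_t|z_t|\le\rho_{k_0}$. At a time in $B_\varepsilon$ we have $z_t\ne0$, so $\rho_{k+1}<|z_t|\le\rho_k$ for some $k\ge k_0$. By (4.4), the $k$-th digits of the two paths agree at that time. Hence, by (4.5), the set of such times has measure at most $16T2^{-k_0}$.

The Hölder constants of $\xi$ and $\xi^\varepsilon$ are almost surely finite and have the same law. Also $\sup_t|z_t|\to0$ in probability. Letting $\varepsilon\to0$ and then $k_0\to\infty$, we obtain $\mu(B_\varepsilon)\to0$. Now (4.3) gives $\mu(M)=0$. $\square$

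**Proof of Theorem 2.5.** Consider the triples $(t,x,\nu)$, with $\nu$ a probability measure on $A$, which satisfy (2.3). They form a Borel set. Its projection is $U$, because an uncountable analytic set carries a nonatomic probability measure, which lifts to $A$. By (F4), $U$ is measurable, and there is a Borel kernel $\nu_{t,x}$ satisfying (2.3) almost everywhere on $U$.

Let $U'\subset U$ be any Borel set of finite positive measure. Apply Lusin's theorem to $dt\,dx\,\nu_{t,x}(d\alpha)$ on $U'\times A$. It gives a compact set of positive mass on which $\sigma$ is continuous. The image $\Lambda$ of this set under
$$(t,x,\alpha)\mapsto(t,x,\sigma^\alpha(t,x))$$
is compact. By (2.3), its sections $\Lambda_{t,x}$ are uncountable for a set of $(t,x)$ of positive measure. Each such section contains a homeomorphic copy of $\mathcal C$.

The triples $(t,x,S)$ for which $S\in C(\mathcal C,\mathbb R^{d\times d'})$ is injective and $S(\mathcal C)\subset\Lambda_{t,x}$ form a Borel set. By (F4) and Lusin's theorem, there are a compact set $D\subset U'$ of positive measure and a function $S$ as in Lemma 4.2, with
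$$S(t,x,\mathcal C)\subset\{\sigma^\alpha(t,x):\alpha\in A\}.$$

By exhaustion, countably many disjoint sets $D$ of this kind cover almost all of $U$. Define $\Sigma$ on each of them by Lemma 4.2. The set of triples $(t,x,\alpha)$ such that $(t,x)$ lies in their union and $\sigma^\alpha(t,x)=\Sigma(t,x)$ is negligible. Its projection is that union. $\square$

**Proof of Theorem 2.7.** The value of $\overline w$ follows from (F2). For $\beta\ge1/2$, the equation $dx_t=\Sigma(x_t)\,dW_t$ has a strong solution by [18], which gives $\underline w=T-s$.

Let $\beta<\gamma<1/2$ and $D=Q$. We must show that $\mu(M)=0$ for every process (4.1) with $b=0$ and $\sigma_t\in[1,2]$. The idea is that $\xi$ moves much faster than $z$, and so cannot stay where the increment of $\Sigma$ over the distance $z$ is exceptionally small.

*Step 1: large increments occur everywhere.* For $z\ne0$, put
$$R(x,z)=|\Sigma(x)-\Sigma(x-z)|\,|z|^{-\beta}.$$
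Choose an integer $L$ with $L^\beta\ge2C_0^2$. Let $0<|z|\le1/(2L)$ and $I=[x-L|z|,x+L|z|]$. Every point of $I$ can be brought within distance $|z|$ of $x$ by at most $L$ steps of length $|z|$ inside $I$. Thus (2.4) gives
$$C_0^{-1}(2L)^\beta\le2L\max_{y\in I}R(y,z)+C_02^\beta .$$
Hence $\max_{y\in I}R(y,z)\ge c_1:=C_0/(2L)$.

By the Hölder continuity of $\Sigma$, there is $r\in(0,1/4)$ such that $R$ changes by at most $c_1/4$ when each argument changes by at most $2r|z|$. Let $\kappa$ be a smooth probability density supported in $[-r,r]^2$, and define
$$\chi(x,z)=\iint\kappa(v,v')\,\mathbf 1\{R(x+vz,z+v'z)\ge c_1/2\}\,dv\,dv' .$$
A change of variables shows that $\chi$ is smooth for $z\neq0$, with derivatives of order $j$ bounded by $C_j|z|^{-j}$. It vanishes where $R<c_1/4$. If $R(y,z)\ge c_1$, then $\chi(\cdot,z)=1$ within distance $r|z|$ of $y$.

Let $\lambda$ be a smooth, even, compactly supported probability density which is positive on $[-L-1,L+1]$. Then
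$$\bar\chi(x,z):=\int\lambda(v)\chi(x+vz,z)\,dv\ge c_2>0\qquad\text{for }0<|z|\le1/(2L).\tag{4.6}$$

*Step 2: averaging.* Since $\lambda$ has mass one and mean zero, there is a continuous compactly supported function $\vartheta$ with $\vartheta''=\delta_0-\lambda$. Set
$$F(x,z)=z^2\int\vartheta(v)\chi(x+vz,z)\,dv,\qquad F(x,0)=0 .$$
For $z\ne0$,
$$F_{xx}=\chi-\bar\chi,\qquad |F|\le Cz^2,\qquad|DF|\le C|z|,\qquad|D^2F|\le C .$$
Thus $F$ has a Lipschitz gradient. Since $z_t\ne0$ almost everywhere, Itô's formula applies to $F(\xi_t,z_t)$, by mollification.

On any fixed interval $[t_1,t_2]$, the boundary terms and stochastic integrals in that formula tend to zero in $L_1$, by Lemma 4.1. So do the terms containing $F_{xz}$ and $F_{zz}$, whose integrands are bounded by $C\sqrt q$ and $Cq$. Therefore
$$\mathbb E\Big|\int_{t_1}^{t_2}\sigma_t^2(\chi-\bar\chi)(\xi_t,z_t)\,dt\Big|\to0 .$$
The integrands are uniformly bounded, so they converge weakly to zero in $L_2(\mu)$. Testing against $\sigma^{-2}\mathbf 1_M$ and using (4.6), we get
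$$\liminf_{\varepsilon\to0}\int_M\chi(\xi_t,z_t)\,d\mu\ge c_2\,\mu(M).$$

On $B_\varepsilon$, however, $R(\xi_t,z_t)<|z_t|^{\gamma-\beta}$. Thus $\chi(\xi_t,z_t)=0$ there as soon as $|z_t|$ is small enough. By (4.3) and Lemma 4.1, the last integral tends to zero. Hence $\mu(M)=0$, and $\underline w=0$. $\square$
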